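\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,thm-restate}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\opt}{\mathrm{OPT}}

\title{\textbf{Inference Auctions from One Quadratic Form}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inference auction sells positions in the queue of an LLM server while keeping requests with a common prefix together. Harris, Prasad, Trockman, Haghtalab, and Jordan showed that sorting subtrees by average bid maximizes welfare under this constraint, and that all VCG payments can be computed in quasilinear time. We give a simpler proof of both statements, with the same run-times and with any number of requests per user. A single identity shows that the schedule is optimal and writes its welfare as a linear term plus a quadratic form. Each payment is then obtained by expanding a square. The proof uses no exchange argument and no case analysis of how the schedule changes when a user's bids are set to zero.
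\end{abstract}

\section{Introduction}

A busy LLM server saves work by serving prompts with a common prefix consecutively, since the prefix then stays in its key-value (KV) cache. Its users, however, differ in how much they would pay to be served early. Harris et al.~\cite{harris} reconcile the two concerns with an auction over the depth-first-search (DFS) orders of the prefix tree. Their main result, Theorems 3.1 and 3.3 of~\cite{harris} taken together, is that the welfare-maximizing order and all Vickrey--Clarke--Groves (VCG) payments can be computed in quasilinear time.

Most of the work in their proof goes into the payments. A user's payment depends on the best schedule when that user bids zero, and there is no time to compute this schedule for every user. Harris et al.\ therefore determine which subtrees overtake which. A user with several requests can move many siblings at once, so they divide sibling pairs into three classes and derive separate procedures for the two classes that contribute.

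We observe that the overtaking can be ignored. Optimal welfare has a formula that does not refer to any order: up to a linear term, it is a sum of distances between average bids. Such a sum is a quadratic form, and its change under a sparse perturbation is easy to evaluate. Our contributions are the following.

\textbf{A Simpler Proof of the Main Result (Sections~\ref{sec:env} and~\ref{sec:dfs}).}
We derive the optimal schedule and a closed formula for every payment from one identity. The formula is evaluated by a single prefix-sum routine. The complete proof is Appendix~\ref{app:dfs}, and it relies on no outside results beyond sorting, binary search, and hashing.

\textbf{A Direct Regret Bound (Section~\ref{sec:auto}).}
As a supplement, we prove the autobidding guarantee of~\cite{harris} without their reduction to convex online allocation. This part uses known techniques and is not needed for the main result.

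\section{Schedules and the Bidding Environment}\label{sec:env}

We work in the model of~\cite{harris}. As there, arithmetic operations and comparisons take unit time.

\textbf{Requests.}
A batch has $n\ge2$ requests, partitioned into nonempty sets $\cR_1,\dots,\cR_m$ that belong to $m$ users. Request $r$ has a prompt of $\ell_r\ge1$ tokens, and $M:=\sum_r\ell_r$.

\begin{definition}[Request Radix Tree]
Form the trie of the prompts and attach a leaf $r$ to the node where prompt $r$ ends. Suppress every non-root node that has one child and at which no prompt ends. Call the result $\sT$. A node $\su$ has children $\cC(\su)$, its subtree has leaf set $\cL(\su)$, and $N(\su):=|\cL(\su)|$. Let $\nu:=\max_\su|\cC(\su)|\ge2$.
\end{definition}

Inserting tokens one at a time, with hashing for child lookup, builds $\sT$ in $O(M)$ expected time. There are $n$ leaves, at most $n-1$ branching nodes, and at most $n+1$ other nodes (the root and the ends of prompts). Thus $\sT$ has at most $3n$ nodes. The path from leaf $r$ to the root has at most $\ell_r+2\le3\ell_r$ nodes.

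\begin{definition}[DFS Schedule]
A schedule $\sigma$ gives the requests distinct positions $\sigma(r)\in\{1,\dots,n\}$. It is a \emph{DFS schedule} if every set $\cL(\su)$ occupies consecutive positions.
\end{definition}

\textbf{The Cache.}
Serving a request requires one cache entry for each nonempty prefix of its prompt, and missing entries must be computed. The cache starts empty and can hold at least $\max_r\ell_r$ entries. A schedule is \emph{cache-optimal} if, with suitable evictions, it computes as few entries as any schedule can, or equivalently has the highest hit rate.

\textbf{Bids and Welfare.}
Request $r$ receives priority $x_r(\sigma):=(n-\sigma(r))/(n-1)$. It has a private value $v_r\ge0$ and a bid $b_r\ge0$. The utility of user $i$ is $\sum_{r\in\cR_i}v_rx_r(\sigma)$ minus the user's payment. Reported welfare and its optimum are
\[
W(\sigma;\vb):=\sum_r b_rx_r(\sigma),
\qquad
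W^*(\vb):=\max_{\sigma\text{ a DFS schedule}}W(\sigma;\vb).
\]

\section{Welfare-Optimal Auctions from a Quadratic Form}\label{sec:dfs}

Section~\ref{sec:welfare} gives the optimal schedule and a formula for its welfare. Section~\ref{sec:vcg} turns that formula into payments.

\subsection{Finding the Optimal Schedule}\label{sec:welfare}

Let $a(\su):=\frac1{N(\su)}\sum_{r\in\cL(\su)}b_r$ be the average bid below $\su$. The \emph{average-bid schedule} $\bar A(\vb)$ lists the leaves in a DFS traversal that takes siblings in nonincreasing order of $a$, with ties broken by any fixed rule.

To see why this rule is right, compare a schedule with the baseline in which every request has priority $\frac12$. Serving a node $\sfc$ before its sibling $\sd$ gains an amount proportional to $N(\sfc)N(\sd)(a(\sfc)-a(\sd))$. A DFS schedule controls only the signs of these terms, and sorting makes all of them nonnegative.

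\begin{restatable}[{\cite[Theorem 3.1]{harris}}]{theorem}{thmwelfare}\label{thm:welfare}
The schedule $\bar A(\vb)$ maximizes $W(\,\cdot\,;\vb)$ over DFS schedules, is cache-optimal, and can be computed in $O(M+n\log\nu)$ expected time.
\end{restatable}

The optimal gain is therefore a weighted sum of the distances $|a(\sfc)-a(\sd)|$. We record it in the following notation, where $\delta_y$ is the unit point mass at $y\in\mathbb R$.

\begin{definition}[Distance Form]
A \emph{weighted list} is a finite sum $\sum_jw_j\delta_{y_j}$. Weights may be negative and positions may repeat. Define
\[
G\Bigl(\sum_jw_j\delta_{y_j},\ \sum_kw'_k\delta_{y'_k}\Bigr):=\sum_{j,k}w_jw'_k\,|y_j-y'_k|.
\]
The form $G$ is symmetric and bilinear.
\end{definition}

For an internal node $\su$, put $\lambda_\su:=\sum_{\sfc\in\cC(\su)}N(\sfc)\,\delta_{a(\sfc)}$. The proof of Theorem~\ref{thm:welfare} shows that
\begin{equation}\label{eq:opt}
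W^*(\vb)=\frac12\sum_rb_r+\frac1{4(n-1)}\sum_{\su}G(\lambda_\su,\lambda_\su).
\end{equation}
Here and below, sums over $\su$ run over internal nodes.

\subsection{Computing Payments by Expanding a Square}\label{sec:vcg}

\begin{definition}[VCG Payment~\cite{vickrey,clarke,groves}]
Fix a user $i$. Let $\sigma=\bar A(\vb)$, and let $\vb'$ be $\vb$ with the bids in $\cR_i$ set to zero. The tree is unchanged. User $i$ pays
\[
p_i:=W^*(\vb')-W(\sigma;\vb').
\]
\end{definition}

Let $a'$ denote average bids under $\vb'$. Averages change only on the subtree $\sT_i$ formed by the paths from the leaves in $\cR_i$ to the root. So passing from $\vb$ to $\vb'$ replaces $\lambda_\su$ by $\lambda_\su+\Delta_\su$, where
\begin{equation}\label{eq:delta}
\Delta_\su:=\sum_{\sfc\in\cC(\su)\cap\sT_i}N(\sfc)\bigl(\delta_{a'(\sfc)}-\delta_{a(\sfc)}\bigr).
\end{equation}
The negative weights cancel the old averages, so the long list $\lambda_\su$ never has to be edited. Expanding the square in~\eqref{eq:opt} gives
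\begin{equation}\label{eq:pay}
p_i=\sum_{r\in\cR_i}b_r\Bigl(x_r(\sigma)-\frac12\Bigr)
+\frac1{4(n-1)}\sum_{\su\in\sT_i}\Bigl(2G(\lambda_\su,\Delta_\su)+G(\Delta_\su,\Delta_\su)\Bigr).
\end{equation}

To \emph{tabulate} a list $\sum_jw_j\delta_{y_j}$ that is sorted by position means to store the prefix sums of $w_j$ and of $w_jy_j$. Once the first argument of $G$ is tabulated, evaluating $G$ takes one binary search per entry of the second (Lemma~\ref{lem:eval}). In~\eqref{eq:pay} the second argument is always the short list $\Delta_\su$. This gives Algorithm~\ref{alg:pay}.

\begin{algorithm}[ht]
\SetAlgoNoEnd
\DontPrintSemicolon
Read off all priorities $x_r(\sigma)$ and tabulate every $\lambda_\su$\;
\For{$i=1,\dots,m$}{
  Find $\sT_i$ and the averages $a'$ on it\;
  Form, sort, and tabulate $\Delta_\su$ for each internal node $\su$ of $\sT_i$\;
  Output $p_i$ by~\eqref{eq:pay}\;
}
\caption{All VCG Payments}\label{alg:pay}
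\end{algorithm}

\begin{restatable}[{\cite[Theorem 3.3]{harris}}]{theorem}{thmpay}\label{thm:pay}
Suppose each node of $\sT$ stores its leaf count, its total bid, and its children sorted by average bid. Then Algorithm~\ref{alg:pay} computes $p_1,\dots,p_m$ deterministically in $O(\min\{M,mn\}\log\nu)$ total time.
\end{restatable}

For example, take three sibling leaves with bids $5,3,1$, where user $i$ owns the first and the last. Then $\lambda=\delta_5+\delta_3+\delta_1$ and $\Delta=2\delta_0-\delta_5-\delta_1$, so $G(\lambda,\Delta)=6$ and $G(\Delta,\Delta)=-16$. Formula~\eqref{eq:pay} gives $p_i=2+(12-16)/8=3/2$. This is what the other request loses by having priority $\frac12$ instead of $1$.

\section{A Direct Analysis of the Autobidder}\label{sec:auto}

\textbf{Repeated Auctions.}
A user with budget $T\gamma$, where $\gamma>0$, takes part in $T$ auctions. The instances, each consisting of the user's values $\bv_t$, a tree, and the competing bids, are i.i.d. In every auction the user has at most $K$ requests, each of value at most $C$. Put $L:=CK$. Let $\opt$ be the largest total utility attainable in hindsight by bids whose total payment is within the budget.

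\textbf{Pacing.}
The autobidder of~\cite{harris} starts with $\mu_1=0$. In round $t$ it bids $\bv_t/(1+\mu_t)$ if the $\ell_1$ norm of this vector is at most the remaining budget $B_t$, and it bids zero otherwise. It pays $P_t$, earns utility $U_t$, and sets $\mu_{t+1}=\max\{0,\mu_t+\eta(P_t-\gamma)\}$. Its regret is $R(T):=\E[\opt-\sum_tU_t]$.

\begin{restatable}{theorem}{thmregret}\label{thm:regret}
For all $T\ge1$ and $\eta>0$, the autobidder stays within its budget and
\[
R(T)\le\frac{\eta T}{2}(L^2+\gamma^2)+\frac{L^2}{\gamma^2\eta}+\frac{2L^2}{\gamma}.
\]
\end{restatable}

Taking $\eta=\Theta(1/\sqrt T)$ recovers the $O(\sqrt T)$ guarantee of~\cite[Theorem 4.2]{harris}. The proof is in Appendix~\ref{app:auto}.

\section{Related Work}

\textbf{Inference Auctions.}
The model, the mechanism, and Theorems~\ref{thm:welfare} and~\ref{thm:pay} are due to Harris et al.~\cite{harris}. Theirs is the only earlier proof of the payment bound that we know. We keep three of their ideas: grouping pairs of requests by lowest common ancestor, searching in prefix sums, and charging work to root-to-leaf paths. Their Appendix~C also contains an equivalent of~\eqref{eq:opt}, written with pairwise maxima, which they use only to study pacing. The cache optimality of DFS orders, and the argument we give for it, are due to Zheng et al.~\cite{zheng}.

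Our new step is to compute payments from~\eqref{eq:opt} by bilinearity. It replaces the following parts of~\cite[Appendix B.2]{harris}:
\begin{enumerate}
\item the lemma expressing a payment as a sum of pairwise externalities;
\item the division of sibling pairs into three classes according to which members are affected;
\item the derivation of the interval of siblings that overtake an affected child;
\item the correction that removes the other affected children from that interval;
\item the separate formula and procedure for pairs of affected children.
\end{enumerate}
Our algorithm uses the same primitives and has the same asymptotic cost. What it saves is the argument for correctness.

\textbf{Weighted Completion Time.}
Ordering by average bid is Smith's ratio rule~\cite{smith} with subtrees treated as composite jobs, a standard device in scheduling with job families~\cite{potts}. The quadratic nature of the resulting cost is also known. It appears in two-dimensional Gantt charts~\cite{eastman,goemans}, and Cole et al.~\cite[Lemma 3.1]{cole} write the cost as a squared norm plus a linear term in order to bound the price of anarchy. We borrow this viewpoint from them. Their kernel is $\min\{y,y'\}$. We use $|y-y'|$, which vanishes on the diagonal and so needs no correction term at each node.

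\textbf{Sums of Distances.}
Up to normalization, $G(\lambda,\lambda)$ is Gini's mean difference. Evaluating such sums by sorting and prefix sums is standard in statistics; see, for example, Chaudhuri and Hu~\cite{chaudhuri}. Lemma~\ref{lem:eval} is that computation with signed weights.

\textbf{Budget Pacing.}
Adaptive pacing is due to Balseiro and Gur~\cite{gur}. Harris et al.\ obtain their regret bound by reduction to Balseiro, Lu, and Mirrokni~\cite{blm20}. Appendix~\ref{app:auto} combines the weak duality and pathwise depletion arguments of~\cite{gur,blm23} with the quadratic drift inequality familiar from Neely's drift-plus-penalty method~\cite{neely}. We claim no new technique there.

\section{Conclusion}

The optimal schedule of an inference auction and its VCG payments both follow from one identity. The schedule makes every term of the identity nonnegative, and each payment comes from expanding the resulting quadratic form.

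The expansion does not use the fact that bids decrease. The same routine therefore gives the optimal welfare after any change to the bids of user $i$, in $O(|\sT_i|\log\nu)$ time. The identity does use the linearity of value in queue position, and we do not know an analogue for nonlinear delay costs.

\appendix

\section{Appendix for Section~\ref{sec:dfs}: Welfare-Optimal Auctions from a Quadratic Form}\label{app:dfs}

\subsection{The Schedule}

\thmwelfare*

\begin{proof}
Let $\sigma$ be a DFS schedule. For distinct siblings $\sfc,\sd$, one of the blocks $\cL(\sfc),\cL(\sd)$ entirely precedes the other. Write $\sfc\prec\sd$ if $\cL(\sfc)$ comes first. Since $n-\sigma(r)$ counts the requests after $r$,
\begin{align*}
2(n-1)\,W(\sigma;\vb)
&=\sum_{(r,s):\,\sigma(r)<\sigma(s)}\bigl[(b_r+b_s)+(b_r-b_s)\bigr]\\
&=(n-1)\sum_rb_r+\sum_{\text{siblings }\sfc\prec\sd}N(\sfc)N(\sd)\bigl(a(\sfc)-a(\sd)\bigr).
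\end{align*}
The second equality holds because each request lies in $n-1$ pairs, and each pair $(r,s)$ lies in $\cL(\sfc)\times\cL(\sd)$ for exactly one pair of siblings $\sfc\prec\sd$, namely two children of its lowest common ancestor.

The last sum has one term for each unordered pair of siblings. The absolute value of that term does not depend on $\sigma$, and under $\bar A(\vb)$ every term is nonnegative. Hence $\bar A(\vb)$ is optimal. For this schedule the sum equals $\frac12\sum_\su G(\lambda_\su,\lambda_\su)$, since $G$ counts each pair twice. This proves~\eqref{eq:opt}.

\emph{Cache optimality.} Every schedule computes the entry of each distinct prefix at least once. The requests with a given prefix form a set $\cL(\su)$, so a DFS schedule serves them consecutively. Before each request, evict the entries it does not need. Then the cache never overflows and every entry is computed exactly once.

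\emph{Run-time.} Building $\sT$ takes $O(M)$ expected time. Computing averages and listing the leaves take $O(n)$ time. Sorting takes $O(\sum_\su|\cC(\su)|\log\nu)=O(n\log\nu)$ time.
\end{proof}

\subsection{The Payments}

\begin{lemma}\label{lem:eval}
A sorted list $\lambda$ with $k\ge1$ entries can be tabulated in $O(k)$ time. Afterwards, for any list $\Delta$, the value $G(\lambda,\Delta)$ can be computed in $O(\log(k+1))$ time per entry of $\Delta$.
\end{lemma}

\begin{proof}
Write $\lambda=\sum_{h=1}^kw_h\delta_{y_h}$ with $y_1\le\dots\le y_k$. Store $S_j=\sum_{h\le j}w_h$ and $Q_j=\sum_{h\le j}w_hy_h$ for $0\le j\le k$. Given $y$, binary search finds the number $j$ of indices $h$ with $y_h\le y$, and then
\[
G(\lambda,\delta_y)=(yS_j-Q_j)+\bigl(Q_k-Q_j-y(S_k-S_j)\bigr).
\]
Take the weighted sum of these values over the entries of $\Delta$.
\end{proof}

\thmpay*

\begin{proof}
\emph{Correctness.} Since $W(\sigma;\vb)=W^*(\vb)$,
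\[
p_i=W^*(\vb')-W^*(\vb)+\sum_{r\in\cR_i}b_rx_r(\sigma).
\]
Apply~\eqref{eq:opt} to $\vb'$ and to $\vb$. The linear terms differ by $-\frac12\sum_{r\in\cR_i}b_r$. The quadratic terms at $\su$ differ by
\[
G(\lambda_\su+\Delta_\su,\lambda_\su+\Delta_\su)-G(\lambda_\su,\lambda_\su)
=2G(\lambda_\su,\Delta_\su)+G(\Delta_\su,\Delta_\su),
\]
and $\Delta_\su=0$ outside $\sT_i$. This proves~\eqref{eq:pay}.

\emph{Run-time.} The first line of the algorithm takes $O(n)$ time because the children are already sorted.

To find $\sT_i$, walk up from each leaf in $\cR_i$, recording edges and marking nodes with $i$, and stop at the root or at a node already marked $i$. A bottom-up pass over $\sT_i$ then computes the sums $Z(\sfc)=\sum_{r\in\cR_i\cap\cL(\sfc)}b_r$ and the averages $a'(\sfc)=a(\sfc)-Z(\sfc)/N(\sfc)$. This takes $O(|\sT_i|)$ time.

If $\su$ has $k$ children in $\sT_i$, then by~\eqref{eq:delta} the list $\Delta_\su$ has $2k\le2\nu$ entries. Sorting it and evaluating both terms at $\su$ by Lemma~\ref{lem:eval} takes $O(k\log\nu)$ time. So user $i$ costs $O(|\sT_i|\log\nu)$.

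Finally, $|\sT_i|\le3n$ because $\sT_i\subseteq\sT$, and $|\sT_i|\le3\sum_{r\in\cR_i}\ell_r$ because $\sT_i$ is a union of paths. Hence $\sum_i|\sT_i|\le3\min\{M,mn\}$. Since also $n\le\min\{M,mn\}$, the bound follows.
\end{proof}

\section{Appendix for Section~\ref{sec:auto}: A Direct Analysis of the Autobidder}\label{app:auto}

We use two standard properties of VCG payments. First, a user with values $\bv_i$ has utility $W(\bar A(\vb);(\bv_i,\vb_{-i}))-W^*(\vb')$, where $\vb_{-i}$ denotes the other users' bids. The second term does not depend on the user's own bids, so by Theorem~\ref{thm:welfare} truthful bidding is optimal. Second, for $\sigma=\bar A(\vb)$, the chain $W(\sigma;\vb')\le W^*(\vb')\le W^*(\vb)=W(\sigma;\vb)$ gives
\begin{equation}\label{eq:ir}
0\le p_i\le\sum_{r\in\cR_i}b_rx_r(\sigma).
\end{equation}

\thmregret*

\begin{proof}
By~\eqref{eq:ir} and the bidding rule, every round has $0\le P_t\le B_t$, $P_t\le L/(1+\mu_t)$, and $U_t\ge0$. In particular the budget is respected.

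\emph{The budget lasts.} If $\mu_t\ge L/\gamma$, then $P_t\le\gamma$ and the multiplier does not increase. Otherwise it increases by at most $\eta L$. Thus $\mu_t\le L/\gamma+\eta L$ for all $t$. The update rule gives $\sum_{s<t}(P_s-\gamma)\le\mu_t/\eta$, so
\[
B_t\ge(T-t+1)\gamma-\frac{L}{\gamma\eta}-L.
\]
Put $q:=L/(\gamma^2\eta)+2L/\gamma$ and $\tau:=\max\{0,T-\lfloor q\rfloor\}$, which are not random. For $t\le\tau$ we have $B_t\ge L$, so the autobidder bids $\bv_t/(1+\mu_t)$.

\emph{Each of these rounds is nearly optimal.} Let $V_t(\beta)$ and $\pi_t(\beta)$ be the user's value and payment from bidding $\beta$ in round $t$. For $\mu\ge0$ define
\[
g_t(\mu):=\max_\beta\bigl\{V_t(\beta)-(1+\mu)\pi_t(\beta)\bigr\}+\mu\gamma.
\]
Adding $\mu$ times the unspent budget to the hindsight objective shows that $\opt\le\sum_tg_t(\mu)$. The instances are identically distributed, so $\E g_t(\mu)\ge\rho:=\E[\opt]/T$ for every fixed $\mu\ge0$.

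By truthfulness for the values $\bv_t/(1+\mu)$, the bid $\bv_t/(1+\mu)$ attains the maximum in $g_t(\mu)$. Hence $U_t+\mu_t(\gamma-P_t)=g_t(\mu_t)$ for $t\le\tau$. Since $\mu_t$ is independent of the $t$-th instance,
\[
\rho-\E U_t\le\E[\mu_t(\gamma-P_t)]\qquad(t\le\tau).
\]

\emph{The errors telescope.} Squaring the update rule gives
\[
\mu_{t+1}^2\le\mu_t^2-2\eta\mu_t(\gamma-P_t)+\eta^2(L^2+\gamma^2).
\]
As $\mu_1=0$, summing yields $\sum_{t\le\tau}\mu_t(\gamma-P_t)\le\eta T(L^2+\gamma^2)/2$. There are at most $q$ later rounds, and each has $\rho-\E U_t\le\rho\le L$. Therefore
\[
R(T)=\sum_{t=1}^T(\rho-\E U_t)\le\frac{\eta T}{2}(L^2+\gamma^2)+qL.\qedhere
\]
\end{proof}

\end{document}
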